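# EXP-Hardness of Approximate Equilibria in Succinct Extensive-Form Games with Many One-Bit Players

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of computing extensive-form correlated equilibria in succinct games is usually bounded in terms of the sequence complexity $\Gamma$. Dudík and Gordon asked when $\Gamma$ can be replaced by the best-response complexity $\Lambda$, which can be exponentially smaller. We show that the replacement fails even in multi-agent influence diagrams where each player makes one binary decision and receives payoff 0 or 1. Our games have chance moves and polynomially many players. For constants with $\varepsilon+\gamma<1/2$, it is EXP-complete to estimate the probability of an outcome to within $\gamma$ under an $\varepsilon$-equilibrium of the algorithm's choice. For $\varepsilon+\gamma>1/2$, randomized polynomial time suffices. In the hard regime, deterministic algorithms unconditionally need time $\Gamma^{\Omega(1)}$. Under the randomized strong exponential time hypothesis, the linear dependence on $\Gamma$ achieved by sampling has the optimal exponent. The lower bounds also cover coarse correlated equilibria. With two binary decisions per player and $2\varepsilon+\gamma<1/2$, they cover the single-trigger approximation used by Dudík and Gordon.

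## 1 INTRODUCTION

An agent in a partially observed environment may have few choices to make and yet face an enormous number of possible observations. Sequential games with such agents have compact descriptions, for example as multi-agent influence diagrams (MAIDs) [Koller and Milch, 2001]. A strategy in such a game is too large to write down. One may still hope to predict or simulate equilibrium play at a cost governed by the choices alone.

Dudík and Gordon [2009] made this hope precise. Their algorithm for extensive-form correlated equilibria (EFCEs) has numbers of rounds, sampled scenarios and sampled strategy profiles bounded in terms of the *sequence complexity* $\Gamma$, which counts all pairs of a situation and an action. They also defined the *best-response complexity* $\Lambda$, which counts only what one player can reach when everybody else's behavior is fixed. They asked in which cases their algorithm, or a modification, is polynomial in $\Lambda$ instead of $\Gamma$.

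Existing lower bounds do not determine the complexity of games with small $\Lambda$. An approximate EFCE can be learned from a number of plays nearly linear in the number of information sets [Song et al., 2022], but the matching lower bounds [Bai et al., 2022] hide the game from the algorithm. The conditional bound of Peng and Rubinstein [2024] concerns iterations of learning dynamics. Succinct two-player zero-sum games are EXP-hard [Feige and Kilian, 1997], but there the players send long messages, so $\Lambda$ is itself exponential. Proof systems with one-bit provers [Austrin et al., 2013] or non-cooperative rational provers [Chen et al., 2019] rely on the best joint strategy or on a selected equilibrium. Fox et al. [2023] study MAIDs directly, proving hardness of best responses and of problems about Nash equilibria.

In this paper, we determine the complexity of finding an arbitrary approximate equilibrium in MAIDs where each player chooses a single bit. Here $\Lambda$ is at most linear in the description length $\sigma$. We ask only for the probability of one event, to within a constant $\gamma$, under some $\varepsilon$-EFCE. This problem is EXP-complete when $\varepsilon+\gamma<1/2$ and easy when $\varepsilon+\gamma>1/2$. In the hard regime, there is an absolute constant $c>0$ such that no deterministic algorithm runs in time $\Gamma^c\,\mathrm{poly}(\sigma)$. Under the randomized strong exponential time hypothesis (SETH), no randomized algorithm runs in time $\Gamma^{1-\eta}\,\mathrm{poly}(\sigma)$ for any $\eta>0$, whereas time $\Gamma\,\mathrm{poly}(\sigma)$ is achievable. The hard games use chance moves and a number of players polynomial in $\sigma$.

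The main obstacle is that every approximate equilibrium must reveal the answer. If players supply the bits of a proof and are paid when it is accepted, they can all answer nonsense, and no single player gains by doing better. We instead arrange a computation as a *ladder* of proofs, each locally computable from its predecessor. A referee searches for the height at which the players' knowledge ends and examines them just above it. If the referee does not reach the top, about half of the players are caught giving a wrong bit. A truthful player is almost never penalized, whatever the others do.

Our ladders are a form of the incremental probabilistically checkable proofs of Naor et al. [2019], which build on Babai et al. [1991]. We read them with the list decoder of Sudan et al. [2001] and select from the list with a checker, as in Trevisan and Vadhan [2007]. The new ingredient is the game that turns these tools into a constant incentive for individual one-bit players who move in a fixed order.

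## 2 DEFINITIONS

We follow the notation of Dudík and Gordon [2009]. Players are denoted $n=1,\dots,N$. A *pure strategy* $s_n$ chooses an action in each information set of player $n$, and $s=(s_n)_{n\le N}$ is a *strategy profile*. A *scenario* fixes all moves of nature. We write $u_n(s)$ for the payoff of player $n$, averaged over scenarios.

The *sequence complexity* $\Gamma$ is the number of actions, summed over all information sets of all players. Fixing a scenario and the strategies of all players but one leaves a subtree of the game tree. The *best-response complexity* $\Lambda$ is the largest size of such a subtree.

### 2.1 ONE-BIT MAIDS

A *one-bit MAID* is a directed acyclic graph with the following nodes:

- parentless chance nodes, each uniform on an explicitly listed set;
- deterministic chance nodes, each with at most two parents and given by a table;
- for each player, one binary decision node, whose parents are the variables that the player observes;
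- for each player, one utility node with values in $\{0,1\}$, with at most two parents and given by a table.

One Boolean chance node $Z$ is designated as the *outcome*. We write $\sigma$ for the length of the description.

Each player moves once, so the game has perfect recall. A best-response subtree consists of two paths, so $\Lambda=O(\sigma)$. A decision node may have many parents, so $\Gamma$ may be exponential in $\sigma$.

### 2.2 EQUILIBRIA AND THE ESTIMATION PROBLEM

An EFCE [von Stengel and Forges, 2008] is a distribution $p$ over strategy profiles, from which a moderator draws a profile and suggests actions as information sets are reached. In a one-bit MAID, a deviation maps the player's information set and suggested bit to a new bit. We call $p$ an *$\varepsilon$-EFCE* if no deviation gains more than $\varepsilon$ in expectation. Dudík and Gordon use a weaker approximation that considers one trigger at a time. We treat it in Section 4.4.

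Our lower bounds need much less than equilibrium. We call $p$ *$\varepsilon$-individually rational* if for every $n$,
$$
\mathbb E_p[u_n(s)]\ \ge\ \max_{s'_n}\min_{s_{-n}}u_n(s'_n,s_{-n})-\varepsilon .
$$
A player can always ignore the suggestions and play the maximizing $s'_n$. Hence $\varepsilon$-approximate Nash, correlated, extensive-form correlated and coarse correlated equilibria are all $\varepsilon$-individually rational.

For constants $\varepsilon,\gamma>0$, the *$(\varepsilon,\gamma)$-estimation problem* is to output, given a one-bit MAID, a number within $\gamma$ of $\Pr_p[Z=1]$ for some $\varepsilon$-EFCE $p$. Randomized algorithms must succeed with probability $2/3$. An algorithm that samples plays of an $\varepsilon$-EFCE solves this problem with $O(1/\gamma^2)$ plays. Our bounds therefore do not depend on the size of a written-out equilibrium.

### 2.3 LADDERS

A procedure with access to an oracle is *local* if its queries depend only on its input and random choices, and not on the oracle's answers. We represent such procedures by circuits. Answering the queries of one local procedure by another gives a local procedure.

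Let $\mathbb F$ be the field of prime order $q$. A *ladder* with *answer* $\alpha\in\{0,1\}$ is a sequence of polynomials $P_0=0,P_1,\dots,P_T:\mathbb F^m\to\mathbb F$ of total degree at most $D$, where $T\ge2$ and $1\le D<q$. The polynomials are called *rungs*. The ladder is specified by three deterministic local procedures.

- **Step.** Given $t$, $t'\le\min(t+1,T)$, a point $z$, and the oracle $P_t$, it returns $P_{t'}(z)$.
- **Check.** Given $t$ and the oracle $P_t$, it accepts every point $z\in\mathbb F^m$. Given $t$ and any other polynomial of degree at most $D$, it accepts at most half of the points.
- **Finish.** Given the oracle $P_T$, it returns $\alpha$.

The *cost* $B$ of the ladder is an upper bound on $q$, $m$, $\log T$ and the sizes of these circuits.

To turn rungs into bits, let $X=\mathbb F^m\times\{0,1\}^{\lceil\log_2q\rceil}$ and define $f_t:X\to\{0,1\}$ by
$$
f_t(z,y)=\langle\mathrm{bin}(P_t(z)),y\rangle \bmod 2 ,
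$$
where $\mathrm{bin}$ denotes the binary representation.

## 3 MAIN CONSTRUCTION

In this section we convert a ladder into a game whose approximate equilibria reveal $\alpha$. Throughout, $\delta$ is a constant such that $w=1/\delta$ is an integer at least 4, and we assume
$$
q\ge1000D/\delta^4. \tag{1}
$$

Each player is shown a question $(t,x)$, and the *truthful* answer is $f_t(x)$. The referee must be able to use answers that are only slightly better than guesses, and must not be misled by any answers. The following claim, proved in Sections 3.1 and 3.2, provides both properties.

**Claim 1.** *Given a ladder satisfying Eq. (1) and an integer $\kappa\ge1$, one can construct in time $\mathrm{poly}(B,\kappa)$ local procedures $\mathrm{Test}(t)$, $\mathrm{Read}(t,t',x)$ and $\mathrm{Ans}$. They share a random string and an oracle $G:X\to\{0,1\}$, and satisfy the following.*

*(a) If $G$ agrees with $f_t$ on at least a $1/2+\delta$ fraction of $X$, then $\mathrm{Test}(t)$ passes with probability at least $1-\delta$.*

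*(b) For all $G$, $t$, $x$ and $t'\le\min(t+1,T)$, the probability that $\mathrm{Test}(t)$ passes and $\mathrm{Read}(t,t',x)\ne f_{t'}(x)$ is at most $2^{-\kappa}$. The same bound holds for the event that $\mathrm{Test}(T)$ passes and $\mathrm{Ans}\ne\alpha$.*

The game is given in Fig. 1. The players form $R$ groups of $k$, and one group moves in each stage. A few random members of the group serve as the oracle $G$, and the others take an examination. The referee keeps the highest certified rung $\tau$ and a counter $b$ that determines how far above $\tau$ to examine. The stride doubles after one pass and halves after $w$ failures, in the manner of weighted up-down testing [Kaernbach, 1991].

We set $L=\lceil\log_2T\rceil$, $R=4Lw^2$ and $\kappa=\lceil\log_2(wR^2)\rceil$. Let $J=\mathrm{poly}(B)$ bound the number of oracle queries in a stage. It does not depend on $k$, and we set $k=wRJ^2$.

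---

Draw $x_1,\dots,x_R$ independently and uniformly from $X$. Using Step on $P_0=0$, record $f_1(x_g)$ as the *reference* for the question $(1,x_g)$, for every $g$. Let $\tau=0$ and $b=0$.

For $g=1,\dots,R$:

1. Let $t_g=\min(T,\ \tau+2^{\lfloor b/w\rfloor})$. Draw a fresh random string $\rho_g$ for the procedures of Claim 1.
2. Schedule $\mathrm{Test}(t_g)$. If $t_g=T$, also schedule Ans. Otherwise, also schedule $\mathrm{Read}(t_g,t_{g'},x_{g'})$ for all $g'<g$ with $t_{g'}\le t_g$, and $\mathrm{Read}(t_g,t_g+1,x_{g'})$ for all $g'>g$.
3. Assign each distinct point queried by these calls to an independent uniform member of group $g$, its *witness*. If some member receives two points, stop with $Z=0$.
4. Show $(t_g,x)$ to the witness of $x$. Show $(t_g,x_g)$ to the remaining members, the *examinees*. Each member chooses a bit. Run the calls with the witnesses' bits as oracle values.
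5. Update as follows.
   - If Test fails, set $b\leftarrow\max(b-1,0)$.
   - If it passes and $t_g=T$, stop with $Z=\mathrm{Ans}$.
   - If it passes and $t_g<T$, record each output $\mathrm{Read}(t_g,t',x)$ as the reference for $(t',x)$, unless one exists already. Set $\tau\leftarrow t_g$ and $b\leftarrow b+w$.

If the game stops inside the loop, everybody receives 1. Otherwise $Z=0$, an examinee receives 0 if their question has a reference that differs from their bit, and everybody else receives 1.

**Figure 1:** *The examination game.*

---

Call a run *unfinished* if it completes all $R$ stages without stopping. Call a stage $g$ *graded* if its test fails and either $t_g=\tau+1$ at that stage, or a later stage passes at a rung at least $t_g$. In an unfinished run, every graded stage has a reference for $(t_g,x_g)$. In the first case, it was recorded when $\tau$ received its value. In the second, it is recorded by the later stage.

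**Claim 2.** *In an unfinished run, at least $(1-2\delta)R$ stages are graded.*

*Proof.* Every pass is below $T$, so it advances $\tau$ by the full stride, and that stride is less than $T\le2^L$. Thus $b<Lw$ before each pass, and $b<(L+1)w$ at all times. A pass adds $w$ to the counter and a failure subtracts at most 1. Hence there are at most $L+1+\delta R$ passes.

A failure with $b<w$ has stride 1 and is graded. Next, consider three failing stages $g<g'<g''$ that begin with the same counter value $b\ge w$, and let $e=\lfloor b/w\rfloor$. After stage $g$ the counter is $b-1$, and at stage $g'$ it is $b$ again. Some pass in between therefore begins with a counter of at least $b-w$, and it advances $\tau$ by at least $2^{e-1}$. The same holds between $g'$ and $g''$. The second of these passes is at a rung at least $t_g$, so $g$ is graded.

Each of the $Lw$ possible counter values $b\ge w$ thus accounts for at most two ungraded failures. The number of stages that are not graded is at most $L+1+\delta R+2Lw\le2\delta R$. □

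**Theorem 3.** *Given a ladder of cost $B$ satisfying Eq. (1), one can construct in time $\mathrm{poly}(B)$ a one-bit MAID with $\Gamma\le T(2q)^m\,\mathrm{poly}(B)$ and the following properties.*

*(a) A truthful player has expected payoff at least $1-\delta$, whatever the other players do.*

*(b) If $\alpha=0$, then $\Pr_p[Z=1]\le\delta$ for every distribution $p$.*

*(c) If $\alpha=1$, then $\Pr_p[Z=1]\ge1-2\varepsilon-18\delta$ for every $\varepsilon$-individually rational $p$.*

*Proof.* The referee of Fig. 1 is a circuit of size $\mathrm{poly}(B)$ whose inputs are uniform random variables and the players' bits. Its gates become deterministic chance nodes. The parents of a decision node are the bits of that player's question. After the game stops, the remaining players receive a fixed question and their bits are ignored. There are $N=Rk$ players, each with at most $2T(2q)^{m+1}$ information sets, which gives the bound on $\Gamma$.

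Fix a pure profile $s$. We couple the game with an *ideal process*. For every $g$ and every $x\in X$, draw an independent uniform member $\mu_g(x)$ of group $g$. In stage $g$, use the oracle
$$
G_g(x)=s_{\mu_g(x)}(t_g,x),
$$
and never stop in line 3. The game agrees with the ideal process unless two queried points in some stage have the same witness. Call this a *collision*. The queried points are independent of $\mu_g$ by locality, so a collision has probability at most $RJ^2/k=\delta$.

Say that an *error* occurs if some passing stage of the ideal process produces a wrong output of Read or Ans. The oracle $G_g$ and the scheduled calls are independent of $\rho_g$, and there are at most $R$ such outputs per stage. By Claim 1(b), an error has probability at most $R^22^{-\kappa}\le\delta$.

A truthful player receives 0 only after an error. If $\alpha=0$, then $Z=1$ only after an error. This proves (a) and (b).

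For (c), let $W$ be the event that the ideal process is unfinished. Let $\mathrm{err}_g$ be the fraction of pairs $(n,x)$, with $n$ in group $g$ and $x\in X$, for which $s_n(t_g,x)\ne f_{t_g}(x)$. Call an executed stage *unlucky* if its test fails although $\mathrm{err}_g\le1/2-2\delta$.

Condition on the earlier stages, and suppose that $\mathrm{err}_g\le1/2-2\delta$. The agreement of $G_g$ with $f_{t_g}$ is an average of $|X|$ independent bits, and its mean is at least $1/2+2\delta$. By Chebyshev's inequality, it is below $1/2+\delta$ with probability at most $1/(4\delta^2|X|)\le\delta$. With Claim 1(a), this shows that the expected number of unlucky stages is at most $2\delta R$.

Now define
$$
Y=\frac{\mathbb 1_W}{N}\sum_{g\text{ graded}}\bigl|\{n\text{ in group }g:\ s_n(t_g,x_g)\ne f_{t_g}(x_g)\}\bigr|\ \in[0,1].
$$
In the ideal process, the rungs $t_g$ and the test results are functions of the $\mu_g$ and $\rho_g$ alone. So are $W$ and the set of graded stages. We may therefore average over $x_1,\dots,x_R$ first. By Claim 2,
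$$
\mathbb E[Y]=\mathbb E\Bigl[\frac{\mathbb 1_W}{R}\sum_{g\text{ graded}}\mathrm{err}_g\Bigr]
\ge\Bigl(\tfrac12-2\delta\Bigr)\bigl((1-2\delta)\Pr[W]-2\delta\bigr)
\ge\tfrac12\Pr[W]-4\delta .
$$
Without a collision or an error, every player counted in $Y$ receives 0 unless that player is a witness. Witnesses form at most a fraction $J/k\le\delta$ of the players. Hence
$$
\frac1N\sum_n\bigl(1-u_n(s)\bigr)\ \ge\ \tfrac12\Pr[W]-7\delta . \tag{2}
$$

Eq. (2) holds for every pure profile, so it holds in expectation over any $p$. If $p$ is $\varepsilon$-individually rational, part (a) bounds the expected left-hand side by $\varepsilon+\delta$. Thus $\Pr_p[W]\le2\varepsilon+16\delta$. Outside of $W$, collisions and errors, we have $Z=\alpha$. This proves (c). □

It remains to prove Claim 1. We first derive a list of candidate functions from $G$, and then test the candidates.

### 3.1 DECODING

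This step is the decoder of Sudan et al. [2001]. We give the argument because we need its locality. It uses the following result [Sudan, 1997; Guruswami and Sudan, 1999]. Given at most $K$ points of $\mathbb F^2$ and a threshold $a>\sqrt{2DK}$, at most $2K/a$ univariate polynomials of degree at most $D$ pass through $a$ or more of the points, and they can be listed in time $\mathrm{poly}(K,q)$.

For $z\in\mathbb F^m$, let $\mathcal L(z)$ be the set of $v\in\mathbb F$ such that $G(z,y)=\langle\mathrm{bin}(v),y\rangle \bmod 2$ for at least a $1/2+\delta/2$ fraction of all $y$. By Parseval's identity, $|\mathcal L(z)|\le\delta^{-2}$.

Draw a uniform point $r\in\mathbb F^m$. Given $z$, list the polynomials $\pi$ of degree at most $D$ such that
$$
\pi(\lambda)\in\mathcal L\bigl(r+\lambda(z-r)\bigr)\quad\text{for at least }\delta q/2\text{ values of }\lambda\in\mathbb F.
$$
By Eq. (1), the quoted result applies with $K=q/\delta^2$, and the list has at most $4/\delta^3$ members. For $v\in\mathbb F$, let $C^\circ_v(z)=\pi(1)$ if exactly one listed $\pi$ has $\pi(0)=v$. Otherwise let $C_v^\circ(z)=0$.

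Suppose that $G$ agrees with $f_t$ on at least a $1/2+\delta$ fraction of $X$. By averaging, $P_t(z)\in\mathcal L(z)$ for at least a $\delta$ fraction of all $z$. For independent uniform $r$ and $z$, the value $C^\circ_{P_t(r)}(z)$ can differ from $P_t(z)$ in two ways.

First, the restriction of $P_t$ to the line may be missing from the list. The points of the line are uniform and pairwise independent, so this has probability at most $4/(\delta q)$ by Chebyshev's inequality.

Second, another listed polynomial may agree with that restriction at 0. To bound this, generate $(r,z)$ as $(A(\lambda_0),A(\lambda_1))$, where $A:\mathbb F\to\mathbb F^m$ is a uniform affine map and $(\lambda_0,\lambda_1)$ is a uniform pair of distinct elements. In the parametrization $A$, the list depends only on $A$. Each member other than $P_t\circ A$ agrees with it at $\lambda_0$ with probability at most $D/q$. So this case has probability at most $4D/(\delta^3q)$.

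The two probabilities sum to at most $\delta/125$. By Markov's inequality, with probability at least $1-\delta/2$ over $r$, the function $C^\circ_{P_t(r)}$ differs from $P_t$ on at most $1/50$ of the points.

Next, draw $O(m\log q+\log w)$ independent uniform directions $e\in\mathbb F^m$. For each direction, use Berlekamp–Welch decoding to find the polynomial of degree at most $D$ that agrees with $\lambda\mapsto C^\circ_v(z+\lambda e)$ on more than $3/4$ of the nonzero $\lambda$, and evaluate it at 0. Use the value 0 if there is no such polynomial. Let $C_v(z)$ be the most frequent result.

If $C^\circ_v$ is within distance $1/50$ of $P_t$, then for each fixed $z$, Markov's inequality shows that a direction gives a wrong result with probability at most $2/25$. By Hoeffding's inequality and a union bound over $z$, we get $C_v=P_t$ everywhere with probability at least $1-\delta/2$.

We have obtained $q$ candidates $C_v$, each computed by a local procedure of size $\mathrm{poly}(B)$. Under the hypothesis of Claim 1(a), one of them equals $P_t$ with probability at least $1-\delta$.

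### 3.2 TESTING

For a function $C:\mathbb F^m\to\mathbb F$, define
$$
C^{[e]}(z)=\sum_{i=1}^{D+1}(-1)^{i+1}\binom{D+1}{i}C(z+ie).
$$
We use the low-degree test of Rubinfeld and Sudan [1996], valid over prime fields with $q>2D+1$. If $C$ has degree at most $D$, then $C^{[e]}=C$ for all $e$. Conversely, if
$$
\Pr_{z,e}\bigl[C^{[e]}(z)\ne C(z)\bigr]\le\frac1{2(D+2)^2}, \tag{3}
$$
then $C$ is within distance $(D+2)^{-2}$ of a polynomial $P'$ of total degree at most $D$.

In the latter case, for each fixed $z$, we have $C^{[e]}(z)\ne P'(z)$ with probability at most $(D+1)/(D+2)^2\le1/4$ over $e$. A *corrected evaluation* of $C$ at $z$ returns the most frequent value of $C^{[e]}(z)$ over several fresh directions. Its error probability decreases exponentially in their number.

A candidate $C_v$ *survives* if two conditions hold. First, $C_v^{[e]}(z)=C_v(z)$ on a sample of independent uniform pairs $(z,e)$. Second, Check for rung $t$ accepts a sample of independent uniform points when its queries are answered by corrected evaluations of $C_v$.

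The procedure $\mathrm{Test}(t)$ passes if some candidate survives. Read and Ans run Step and Finish, respectively, on every candidate, again with corrected evaluations. They use the result for the first surviving candidate, and Read converts it to the requested bit. All candidates are evaluated regardless of the answers, so the procedures are local.

A candidate equal to $P_t$ always survives, which proves Claim 1(a).

For (b), fix the random choices of Section 3.1 and let $\theta=2^{-\kappa}/(2q)$. Samples of size $\mathrm{poly}(B,\kappa)$ give the following bounds. A candidate that violates Eq. (3) survives with probability at most $\theta$. For any other candidate, all corrected evaluations in Test and in the given call return values of its nearby polynomial $P'$, except with probability $\theta$. If $P'=P_t$, the result of the call is then correct. If $P'\ne P_t$, the probability that Check accepts $P'$ at all sampled points is at most $\theta$.

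Each candidate therefore survives with a wrong result with probability at most $2\theta$. A union bound over the $q$ candidates completes the proof of Claim 1. □

## 4 HARD INSTANCES

We apply Theorem 3 to two ladders, one for arbitrary computations and one for satisfiability. Fix $\varepsilon+\gamma<1/2$ and choose $\delta$ with $19\delta<1-2\varepsilon-2\gamma$. Then a valid estimate exceeds $\gamma+\delta$ exactly when $\alpha=1$. This remains true if the estimate refers to any $\varepsilon$-individually rational distribution.

In both ladders, a rung is most naturally a tuple $(P^{(1)},\dots,P^{(K)})$ that is the unique solution of a list of polynomial identities. We pack the tuple into one polynomial with an extra variable,
$$
P(z,\lambda)=\sum_{j}\ell_j(\lambda)P^{(j)}(z),
$$
where the $\ell_j$ are the Lagrange basis on $\{1,\dots,K\}$. Packing adds less than $K$ to the degree, and component $j$ is read at $\lambda=j$.

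Check evaluates all the identities at its given point, together with $P(z,\lambda)=\sum_j\ell_j(\lambda)P(z,j)$. For every $P$ of degree at most $D$, our identities will have degree $O(D)$. We take $q$ to be at least twice this degree. A wrong $P$ violates some identity, so by the Schwartz–Zippel lemma it is accepted at no more than half of the points.

### 4.1 EXPONENTIAL-TIME COMPUTATIONS

**Claim 4.** *Fix a one-tape Turing machine. Given $\nu\ge2$ and an input of length at most $\nu$ on which the machine halts within $2^\nu$ steps, one can construct in time $\mathrm{poly}(\nu)$ a ladder satisfying Eq. (1) whose answer indicates acceptance. It has cost $\mathrm{poly}(\nu)$, height $T=2^{O(\nu)}$, $O(\nu/\log\nu)$ variables, and $q=O(\nu^2)$.*

*Proof.* After a standard modification of the machine and a constant increase of $\nu$, we may assume that it halts on its starting cell and then remains in the same configuration.

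*The computation.* Let $h=\nu$, and let $S$ be the smallest power of $h$ that is at least $2^{\nu+2}$. Write the successive configurations as rows of length $S+1$, with the input starting in column $2^{\nu+1}$. The two outermost columns on each side remain blank.

Encode cell contents, including the state at the head, as field elements, with 0 for a blank cell without the head. Concatenate the rows into a sequence $a_0,a_1,\dots$, and let $a_i=0$ for $i<0$. Then
$$
a_i=\Phi(a_{i-S-2},a_{i-S-1},a_{i-S})+\iota_i . \tag{4}
$$
Here $\Phi$ is a polynomial of constant degree that interpolates the transition rule, with $\Phi(0,0,0)=0$. The array $\iota$ holds the $O(\nu)$ nonzero cells of the first row and is zero elsewhere. Acceptance is determined by $a_{T-1}$, where $T=2^\nu(S+1)+2^{\nu+1}+1<S^2$.

*Extensions.* Let $H=\{0,\dots,h-1\}\subset\mathbb F$ and $m=2\log_hS$. Identify each index $i<h^m=S^2$ with its digits in $H^m$, most significant first. Let $(\chi_v)_{v\in H}$ be the Lagrange basis on $H$. For $y\in H^j$, put $\chi_y(z)=\prod_{l\le j}\chi_{y_l}(z_l)$. The *extension* of an array $A$ is the polynomial $\tilde A=\sum_{i\in H^m}A(i)\chi_i$.

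For $t<h^m$ with digits $t^1,\dots,t^m$, let $\mathcal Y(t)$ be the set of prefixes $(t^1,\dots,t^{l-1},v)$ with $l\le m$ and $v<t^l$. There are at most $mh$ of them, and every index below $t$ has exactly one. Define two operators on polynomials:
$$
\mathrm{Cut}_tU(z)=\sum_{y\in\mathcal Y(t)}\chi_y(z)\,U(y,z_{>|y|}),
$$
$$
\mathrm{Shift}_jU(z)=\sum_{l=1}^{j}\sum_{v=1}^{h-1}\chi_v(z_l)\Bigl(\prod_{l<l'\le j}\chi_0(z_{l'})\Bigr)\,U(z_{<l},v-1,h-1,\dots,h-1,z_{>j}).
$$
Both are local and use at most $mh$ evaluations. Applied to $\tilde A$, the first gives the extension of $A(i)\mathbb 1[i<t]$. The second gives the extension of $A(i-h^{m-j})$, where entries at negative indices are zero. To see this, group the indices $i\ge h^{m-j}$ by the position $l$ and value $v$ of their last nonzero digit among the first $j$.

*The rungs.* For $d\in\{0,S,S+1,S+2\}$, let $U_d^t$ be the extension of $a_{i-d}\mathbb 1[i<t]$. Following the degree reduction of Shen [1992], let
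$$
Q^t_0=\Phi(U^t_{S+2},U^t_{S+1},U^t_S),\qquad
Q^t_j(z)=\sum_{y\in H^j}\chi_y(z)\,Q^t_0(y,z_{>j})\quad(1\le j\le m).
$$
Rung $t$ consists of these $m+5$ polynomials, each of degree $O(mh)$. Rung 0 is zero. Finish reads $a_{T-1}$ from $U_0^T$.

*Check.* Rung $t$ satisfies the identities
$$
\begin{gathered}
U_S=\mathrm{Cut}_t\mathrm{Shift}_{m/2}U_0,\qquad
U_{S+1}=\mathrm{Cut}_t\mathrm{Shift}_mU_S,\qquad
U_{S+2}=\mathrm{Cut}_t\mathrm{Shift}_mU_{S+1},\\
Q_0=\Phi(U_{S+2},U_{S+1},U_S),\qquad
Q_j(z)=\sum_{v\in H}\chi_v(z_j)\,Q_{j-1}(z_{<j},v,z_{>j}),\\
U_0=Q_m+\mathrm{Cut}_t\tilde\iota .
\end{gathered}
$$
The last one follows from Eq. (4) and $\Phi(0,0,0)=0$.

Conversely, consider any polynomials that satisfy these identities. Then $Q_m$ is the extension of the values of $Q_0$ on $H^m$, so $U_0$ is the extension of some array $A$. By the first line, $U_d$ is the extension of $A(i-d)\mathbb 1[i<t]$ for $d\in\{S,S+1,S+2\}$. Therefore
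$$
A(i)=\mathbb 1[i<t]\,\bigl(\Phi(A(i-S-2),A(i-S-1),A(i-S))+\iota_i\bigr).
$$
Induction on $i$ gives $A(i)=a_i\mathbb 1[i<t]$. This determines all the components, so the solution is unique.

*Step.* If $t'\le t$, then $U_d^{t'}=\mathrm{Cut}_{t'}U_d^t$. If $t'=t+1$, then $U^{t'}_d=U^t_d+a_{t-d}\chi_t$. For $d>0$, the coefficient $a_{t-d}$ is zero or a value of $U_0^t$, and $a_t$ follows from Eq. (4). Thus all $U^{t'}_d$, and hence $Q_0^{t'}$, are locally computable from rung $t$.

For $j\ge1$, let $t''=\min(t,t')$ and let $y^*$ consist of the first $j$ digits of $t''$. If $y\in H^j$ precedes $y^*$, all indices with prefix $y$ are below $t''$, so $Q_0^{t'}(y,\cdot)=Q_0^t(y,\cdot)$. If $y$ follows $y^*$, all these indices are at least $t''+1\ge t'$, so $Q_0^{t'}(y,\cdot)=0$. Grouping the strings that precede $y^*$ by their prefix in $\mathcal Y(t'')$ gives
$$
Q_j^{t'}(z)=\sum_{y\in\mathcal Y(t''),\ |y|\le j}\chi_y(z)\,Q^t_j(y,z_{>|y|})\ +\ \chi_{y^*}(z)\,Q_0^{t'}(y^*,z_{>j}).
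$$
All query points depend only on $t$, $t'$ and $z$, so Step is local.

After packing, there are $m+1=O(\nu/\log\nu)$ variables and $D=O(\nu^2)$. A prime $q=O(\nu^2)$ meets all the requirements. □

**Theorem 5.** *Let $\varepsilon+\gamma<1/2$. Then $(\varepsilon,\gamma)$-estimation in one-bit MAIDs is EXP-hard under deterministic polynomial-time reductions. There is an absolute constant $c>0$ such that no deterministic algorithm solves it in time $\Gamma^c\,\mathrm{poly}(\sigma)$. Both statements hold even if the estimate may refer to any $\varepsilon$-individually rational distribution.*

*Proof.* For a language in EXP, apply Claim 4 with $\nu$ polynomial in the input length, and then apply Theorem 3. One estimate decides membership.

For the second statement, we use the time hierarchy theorem and the polynomial simulations between machine models. They give a language that a one-tape machine decides in time $2^{O(\ell)}$ on inputs of length $\ell$, but that no deterministic random-access machine decides in time $2^\ell\,\mathrm{poly}(\ell)$. For this language, $\nu=O(\ell)$ and $\sigma=\mathrm{poly}(\ell)$.

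For large $\ell$ we have $2q\le\nu^3$, so $\Gamma\le2^{C\ell}$ with a constant $C$ independent of $\delta$. An algorithm with exponent $c=1/C$ would contradict the choice of the language. □

Since $\Lambda$ and $N$ are $O(\sigma)$, no deterministic algorithm for this problem is polynomial in $\Lambda$, $N$ and $\sigma$. A randomized one would imply $\mathrm{BPP}=\mathrm{EXP}$. An algorithm whose memory is polynomial in these parameters would imply $\mathrm{PSPACE}=\mathrm{EXP}$.

### 4.2 SATISFIABILITY

The ladder of Claim 4 is tall, which makes the exponent $c$ small. A short ladder gives the optimal exponent under a standard hypothesis. The randomized form of SETH [Impagliazzo and Paturi, 2001] implies that, for every $\eta'>0$, no bounded-error algorithm decides satisfiability of CNF formulas $\varphi$ with $\nu$ variables in time $2^{(1-\eta')\nu}\,\mathrm{poly}(|\varphi|)$.

**Theorem 6.** *Assume randomized SETH, and let $\varepsilon+\gamma<1/2$ and $0<\eta<1$. Then no randomized algorithm solves $(\varepsilon,\gamma)$-estimation in one-bit MAIDs in time $\Gamma^{1-\eta}\,\mathrm{poly}(\sigma)$. This holds even if the estimate may refer to any $\varepsilon$-individually rational distribution.*

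*Proof.* Choose $0<\xi<1$ with $(1+2\xi)(1-\eta)<1$. Let $\varphi$ be a sufficiently long formula, with $|\varphi|\ge\nu$. Let $h$ be the smallest power of two that is at least $|\varphi|^{1/\xi}$. Split the variables into $m=\lceil\nu/\log_2h\rceil$ blocks, padding the last one, and identify assignments with $H^m$, where $H=\{0,\dots,h-1\}$.

Each Boolean variable is a polynomial of degree less than $h$ in the digit of its block. Replace negation by $1-x$ and conjunction by multiplication, and express disjunction through these. This gives an efficiently computable polynomial $V_0$ of degree at most $|\varphi|h$ that equals $\varphi$ on $H^m$. Define the usual sum-check polynomials
$$
V_j(z)=\sum_{v\in H}V_{j-1}(z_{<j},v,z_{>j})\qquad(1\le j\le m).
$$

Let $T=m+1$, and let rung $t$ be $(V_0,\dots,V_{t-1},0,\dots,0)$. Its identities are the definitions of the first $t$ components and the vanishing of the others. They determine the rung uniquely, and the same definitions provide Step. The constant $V_m$ is the number of satisfying assignments modulo $q$. Let $\alpha=1$ if it is nonzero.

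The packed ladder has $m+1$ variables and $D=O(|\varphi|h)$. For an admissible prime $q=O(|\varphi|h)$, we have $2q\le h^{1+2\xi}$. Theorem 3 then gives a game with
$$
\sigma=\mathrm{poly}(|\varphi|),\qquad \Gamma\le2^{(1+2\xi)\nu}\,\mathrm{poly}(|\varphi|).
$$

By Chebyshev's estimates for primes, there are at least $m\log_2h+1$ admissible primes of this size. A positive count, being at most $h^m$, is nonzero modulo one of them. Run the supposed algorithm for each of these primes, repeating it to reduce its error. This decides satisfiability in time $2^{(1+2\xi)(1-\eta)\nu}\,\mathrm{poly}(|\varphi|)$, a contradiction. □

### 4.3 MATCHING UPPER BOUNDS

The following bounds use standard methods. They show that the complexity class in Theorem 5, the exponent in Theorem 6 and the constant $1/2$ cannot be improved.

**Claim 7.** *For all constants $\varepsilon,\gamma>0$, the $(\varepsilon,\gamma)$-estimation problem in one-bit MAIDs is solvable in deterministic exponential time and in randomized time $\Gamma\,\mathrm{poly}(\sigma)$. If $\varepsilon+\gamma>1/2$, it is solvable in randomized time $\mathrm{poly}(\sigma)$.*

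*Proof.* The game tree has $2^{O(\sigma)}$ nodes, and an EFCE of a perfect-recall game can be computed in time polynomial in its explicit description [Huang and von Stengel, 2008]. This gives the first bound.

For the second, run regret matching [Hart and Mas-Colell, 2000] separately in each information set. In each of $K$ rounds, draw a scenario and a profile from the current behavioral strategies, generating entries only when needed. Simulate the play and the $N$ plays in which one player flips their bit. Update the information set reached by each player with the payoffs of the two actions. A round takes time $\mathrm{poly}(\sigma)$.

After $K_i$ updates, information set $i$ has regret $O(\sqrt{K_i})$ against either fixed bit. With two actions, the regret against a fixed bit equals the regret for substituting it whenever the other bit is suggested. By the Cauchy–Schwarz inequality, every deviation therefore has sampled regret $O(\sqrt{\Gamma K})$.

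The sampled regrets are conditionally unbiased. Azuma's inequality and a union bound over at most $2^\Gamma$ deviations give the same bound for the expected regrets, with probability at least $5/6$. For a suitable $K=O(\Gamma/\varepsilon^2+1/\gamma^2)$, the average of the $K$ distributions is then an $\varepsilon$-EFCE. By Azuma's inequality again, the observed frequency of $Z=1$ is within $\gamma$ of its probability under this average, with probability at least $5/6$.

For the last bound, we may assume $\varepsilon\le1/2$. The uniform distribution over profiles is a $1/2$-EFCE, because it suggests a best bit with probability at least $1/2$ in every scenario and against every profile of the others. Mix it, with weight $2\varepsilon$, with an exact EFCE. Regret is linear in the distribution, so the mixture is an $\varepsilon$-EFCE. Its outcome probability is within $1/2-\varepsilon<\gamma$ of
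$$
2\varepsilon\Pr_{\mathrm{uniform}}[Z=1]+\tfrac12-\varepsilon ,
$$
which we can estimate accurately enough from a constant number of plays. □

### 4.4 SINGLE TRIGGERS

Dudík and Gordon consider deviations with a single *trigger*, which consists of an information set and a suggested action. The player follows the moderator until the trigger occurs and plays a fixed strategy from then on. Call $p$ a *single-trigger $\varepsilon$-EFCE* if no such deviation gains more than $\varepsilon$. This condition is vacuous when every information set is reached with tiny probability, so we modify our games slightly.

**Theorem 8.** *Let $2\varepsilon+\gamma<1/2$. The lower bounds of Theorem 5, and under randomized SETH that of Theorem 6, hold for estimating $\Pr_p[Z=1]$ to within $\gamma$ under a single-trigger $\varepsilon$-EFCE $p$. They hold in perfect-recall MAIDs with two binary decisions per player, payoffs in $\{0,1\}$, and $\Lambda=O(\sigma)$.*

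*Proof.* Give each player an opening binary decision with no observations. The player remembers it, nobody else sees it, and the referee ignores it. This multiplies $\Gamma$ by at most 3 and keeps $\Lambda=O(\sigma)$. A profile of the new game induces a profile of the original game with the same payoffs and outcome.

Fix a player and a strategy $s'_n$ of the original game. Consider the two deviations that are triggered by the two opening suggestions and then follow $s'_n$. Exactly one of these triggers occurs in each profile, so the two regrets sum to the gain from always playing $s'_n$.

A single-trigger $\varepsilon$-EFCE therefore induces a $2\varepsilon$-individually rational distribution in the original game. Theorems 5 and 6 apply with $2\varepsilon$ in place of $\varepsilon$. □

## 5 CONCLUSION

We have shown that small best-response complexity does not make succinct games tractable. With chance moves and many players, one binary decision per player already makes approximate equilibria EXP-hard, at every constant accuracy better than what guessing achieves. The hardness does not come from conflicting interests or from equilibrium selection, since every player in our games can secure nearly the maximum payoff alone.

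Our reductions need both chance moves and a growing number of players, and they make no claim about games that lack either feature. The unconditional bound applies to deterministic algorithms and has a small exponent, while the optimal exponent rests on randomized SETH. The loss arises largely because each rung encodes the whole history of the computation again. Ladders whose rungs share most of their entries might give the optimal exponent for deterministic algorithms without any hypothesis.

## References

P. Austrin, J. Håstad, and R. Pass. On the power of many one-bit provers. *ITCS*, 2013.

L. Babai, L. Fortnow, L. Levin, and M. Szegedy. Checking computations in polylogarithmic time. *STOC*, 1991.

Y. Bai, C. Jin, S. Mei, and T. Yu. Near-optimal learning of extensive-form games with imperfect information. arXiv:2202.01752, 2022.

J. Chen, S. McCauley, and S. Singh. Non-cooperative rational interactive proofs. *ESA*, 2019.

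M. Dudík and G. J. Gordon. A sampling-based approach to computing equilibria in succinct extensive-form games. *UAI*, 2009.

U. Feige and J. Kilian. Making games short. *STOC*, 1997.

J. Fox, M. MacDermott, L. Hammond, P. Harrenstein, A. Abate, and M. Wooldridge. On imperfect recall in multi-agent influence diagrams. arXiv:2307.05059, 2023.

V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 1999.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.

W. Huang and B. von Stengel. Computing an extensive-form correlated equilibrium in polynomial time. *WINE*, 2008.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 2001.

C. Kaernbach. Simple adaptive testing with the weighted up-down method. *Perception & Psychophysics*, 1991.

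D. Koller and B. Milch. Multi-agent influence diagrams for representing and solving games. *IJCAI*, 2001.

M. Naor, O. Paneth, and G. N. Rothblum. Incrementally verifiable computation via incremental PCPs. *TCC*, 2019.

B. Peng and A. Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357, 2024.

R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*, 1996.

A. Shen. IP = PSPACE: simplified proof. *Journal of the ACM*, 1992.

Z. Song, S. Mei, and Y. Bai. Sample-efficient learning of correlated equilibria in extensive-form games. arXiv:2205.07223, 2022.

M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 1997.

M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences*, 2001.

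L. Trevisan and S. Vadhan. Pseudorandomness and average-case complexity via uniform reductions. *Computational Complexity*, 2007.

B. von Stengel and F. Forges. Extensive-form correlated equilibrium: definition and computational complexity. *Mathematics of Operations Research*, 2008.
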